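# Radiant dualities and ordered division rings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which polarities give a parameter-free quasiconvex duality without a duality gap. For every $n\ge 2$ and every countable ordered division ring we construct a continuous coupling on $\mathbb R^n\times\mathbb R^n$ whose radiant and coradiant dual problems satisfy strong duality. This holds for upper semicontinuous objectives and convex feasible sets, under the usual qualification conditions, convexity being defined by the open half-spaces of the coupling. When the ring is not Archimedean, the coupling is nowhere locally bilinear. Conversely, in a compact homogeneous setting of dimension at least three, every coupling with the Hahn–Banach property on both sides arises in this way, provided that on each side a dense set of hyperplanes has a unique continuation property. Within this class, only the bilinear coupling has no gap for all closed polar feasible sets.

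**Key words** Abstract convexity. Dual problem. Even convexity. Ordered division ring. Polarity. Radiant function. Separation.

## 1 Introduction

The dualities of Thach [19] and Penot [15] attach to a quasiconvex program a dual program of the same form, with no additional parameter. They depend only on the sign of $\langle x,y\rangle-1$. As pointed out in [15, Section 5], any family of sets can replace the half-spaces, and one still gets a polarity, a conjugate and a dual problem. Weak duality is then automatic. Strong duality amounts to a separation theorem, whose absence is a recognized obstacle in abstract convexity [8]. It is natural to ask for which couplings such a theorem holds, on the primal and on the dual side.

One can change variables in the scalar product. There are also the min-type and tropical dualities ([6], [16]), whose hyperplanes overlap massively, and in dimension two there are the non-Desarguesian planes [17]. From dimension three on, the known results suggest rigidity. Doignon [9] and Cantwell and Kay [5] proved that a space with unique, complete, ordered lines satisfying Pasch's axiom is then a convex subset of a real vector space. Separation in abstract convex structures is studied in [12] and [13].

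We show that rigidity fails, and we describe the alternatives. Our couplings are defined on compact spaces which play the role of two spheres of rays. A radiant duality appears once two origins are chosen.

- For $n\geq2$, every countable ordered division ring defines a continuous coupling of two ordinary $n$-spheres with the Hahn–Banach property (Theorem 4). It induces radiant and coradiant dualities on $\mathbb R^n$ satisfying the strong duality statements of Proposition 1. If the ring is not Archimedean, no local change of variables makes the coupling bilinear (Proposition 5).
- There are no other such couplings if, on both sides, any three points lie on a hyperplane and the hyperplanes in a dense family are determined by each of their open pieces (Theorem 11). No manifold structure, differentiability or finiteness of dimension is assumed. For each $n\ge3$ there are continuum many isomorphism classes (Corollary 12).
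- In this class, the choice between evenly convex sets, as in [19], and closed sets, as in [15], is decisive. Evenly convex feasible sets are admissible for every ring. All intersections of closed half-spaces are admissible only for the real scalar product (Corollary 13).

Several ingredients are classical. Geometries over ordered division rings go back to Hilbert [11], and Farkas' lemma is known in that setting [2]. Our spheres are linear analogues of real spectrum compactifications [4], and an infinite counterpart of the Folkman–Lawrence representation of oriented matroids [3]. Adapting a fan to a hyperplane by dividing edges is a device of [7]. Matching two sequences of subdivisions is the idea behind Minkowski's question mark function [14]. The last step of the classification uses the Veblen–Young theorem and an argument in the spirit of Sperner's order functions [18]; see also [1]. The main step of the classification is Proposition 10, which extracts a true projective geometry from a space whose lines may branch.

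## 2 A homogeneous framework

Passing to the rays through $(1,x)$ and $(-1,y)$ turns $\langle x,y\rangle-1$ into the scalar product of two unit spheres. We call the latter the *bilinear coupling*, and we retain a few of its features.

Let $X$ and $Y$ be nonempty compact metric spaces, each with a continuous involution written as a minus sign. The *transpose* of a statement is obtained by exchanging $X$ and $Y$. All definitions below are also used in transposed form. A *conical coupling* is a continuous function $c:X\times Y\to\mathbb R$ with $c(-x,y)=c(x,-y)=-c(x,y)$ which satisfies the following conditions and their transposes.

(C1) If $x\ne x'$, some $y$ *splits* $x$ and $x'$, that is, $c(x,y)c(x',y)<0$.

(C2) If $c(x,y)=0$, then $c(\cdot,y)$ takes both signs in every neighborhood of $x$.

An *isomorphism* of couplings is a pair of homeomorphisms preserving the sign of $c$. The set $y^\perp:=[c(\cdot,y)=0]$ is a *hyperplane*, and $[c(\cdot,y)>0]$ is an *open half-space*. By (C2),

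$$c(\cdot,y)\ge0\text{ on an open set }U\quad\Longrightarrow\quad c(\cdot,y)>0\text{ on }U.\tag{1}$$

A *polyhedron* is the intersection of a finite nonempty family of open half-spaces. By (C1) and compactness, every neighborhood of $x$ contains a finite intersection $\bigcap_i[c(\cdot,y_i)\ge0]$ with all $c(x,y_i)>0$. The $y_i$ can be taken in any dense subset of $Y$. In particular, polyhedra form a base of the topology.

For $x'\neq-x$, the *segment* $[x,x']$ is the intersection of the open half-spaces containing $x$ and $x'$. There is at least one such half-space by (C1). The transposes of (1) and (C2) give, respectively,

$$x_k\to x,\quad x'_k\to x'\ne -x,\quad z_k\in[x_k,x_k'],\quad z_k\to z\quad\Longrightarrow\quad z\in[x,x'],\tag{2}$$

$$z\in[x,x'],\quad c(x,y)\ge0,\quad c(x',y)>0\quad\Longrightarrow\quad c(z,y)\ge0.\tag{3}$$

A set is *convex* if it contains no pair $\{x,-x\}$ and contains the segment between any two of its points. Intersections of open half-spaces, the evenly convex sets, are convex. This covers points, segments and polyhedra.

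The coupling is *exact* if the following condition and its transpose hold.

(HB) Let $O\subset X$ be nonempty, open and convex. Let $B\subset X\setminus O$ be either a convex set or a pair $\{x,-x\}$. Then some $y\in Y$ satisfies $c(\cdot,y)<0$ on $O$ and $c(\cdot,y)\ge0$ on $B$.

For the bilinear coupling, this is the Hahn–Banach separation of an open convex cone from a pointed convex cone or from a line.

To obtain dual problems, choose origins $o\in X$, $o^*\in Y$ with $c(o,o^*)<0$, and set

$$X_0:=[c(\cdot,o^*)<0],\qquad Y_0:=[c(o,\cdot)<0].$$

For $F\subset X_0$, $f:X_0\to\overline{\mathbb R}$ and $y\in Y_0$, we define, as in [15],

$$\begin{aligned}
F^\nabla&:=\{y\in Y_0: c(\cdot,y)\ge0\text{ on }F\},& f^\wedge(y)&:=-\inf\{f(x):c(x,y)\ge0\},\\
F^\Delta&:=\{y\in Y_0: c(\cdot,y)\le0\text{ on }F\},& f^\vee(y)&:=-\inf\{f(x):c(x,y)\le0\}.
\end{aligned}$$

The function $f$ is *quasiconvex* if its sublevel sets are convex. It is *radiant* if, in addition, it is minimal at the origin.

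**Proposition 1** *Let $c$ be exact, let $f:X_0\to\overline{\mathbb R}$ be quasiconvex and upper semicontinuous, let $F\subset X_0$ be nonempty and convex, and let $\alpha:=\inf f(F)$.*

*(a) If $f$ is radiant and $\alpha>f(o)$, then $\alpha=\max\{-f^\wedge(y):y\in F^\nabla\}$.*

*(b) If $o\in\operatorname{int}F$, then $\alpha=\max\{-f^\vee(y):y\in F^\Delta\}$.*

**Proof.** The argument is that of [15, Section 3]. Each dual value is at most $\alpha$, since it is the infimum of $f$ over a set containing $F$. The set $O:=[f<\alpha]$ is open, convex and disjoint from $F$.

In case (a), $o\in O$. Hence the point $y$ given by (HB) lies in $F^\nabla$, and $-f^\wedge(y)\ge\alpha$.

In case (b), take $y=o^*$ if $O$ is empty. Otherwise (HB) gives, after a change of sign, a point $y$ with $c(\cdot,y)>0$ on $O$ and $c(\cdot,y)\le0$ on $F$. By (1), $c(o,y)<0$. Thus $y\in F^\Delta$ and $-f^\vee(y)\ge\alpha$. $\square$

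The dual problem in (a) has the same form as the primal one. Indeed, $f^\wedge$ is always radiant, its sublevel sets being intersections of open half-spaces containing $o^*$. By (1), $F^\nabla$ is evenly convex whenever $F$ lies in the closure of its interior.

Finally, a point $p\in X$ is *regular* if no $x\neq\pm p$ vanishes on a nonempty relatively open subset of $p^\perp$. Here and below, "$x$ vanishes at $y$" means $c(x,y)=0$, and we speak in the same way of the sign of $x$ at $y$. The coupling is *densely regular* if regular points are dense in $X$ and in $Y$.

## 3 Dualities attached to an ordered division ring

Fix $n\ge2$ and a countable ordered division ring $\mathbb D$. Let $E$ be the right vector space of columns of length $n+1$, with basis $e_0,\dots,e_n$. Let $E^*$ be the left vector space of rows, called *forms*. Let $S$ and $S^*$ be their sets of rays. We denote a ray and a vector spanning it by the same letter.

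Two facts of linear programming remain true over $\mathbb D$.

- *Gordan's alternative* (see [2]). Given finitely many vectors, either some form is positive on all of them, or some nontrivial nonnegative combination of them vanishes.
- *A cone $\{v:a_1v\ge0,\dots,a_mv\ge0\}$ is finitely generated.* To impose one more inequality $av\geq0$ on a finitely generated cone, scale the generators so that $a$ takes the values $0,\pm1$ on them. Keep those with value $0$ or $1$, and add the sums of two generators with values $1$ and $-1$.

A *$\mathbb D$-coupling* is a conical coupling in which $S$ and $S^*$ are dense subsets of $X$ and $Y$, and $c(v,a)$ has the sign of $av$ for all $v\in S$, $a\in S^*$.

**Lemma 2** *Any two $\mathbb D$-couplings with the same $n$ are related by an isomorphism extending the identity maps of $S$ and $S^*$.*

**Proof.** Let the couplings be $c_i$ on $X_i\times Y_i$, for $i=1,2$. Suppose that $v_k,v'_k\in S$ converge in $X_1$ to distinct points $x,x'$. Choose $a\in S^*$ with $c_1(x,a)>0>c_1(x',a)$. Choose $a_1,\dots,a_m\in S^*$, positive at $x$, with
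$$\bigcap_i[c_1(\cdot,a_i)\ge0]\subset[c_1(\cdot,a)>0].$$
Let $u_1,\dots,u_l$ be nonzero generators of $\{v:a_iv\ge0\ \forall i\}$. Then $au_j>0$, so $V:=\bigcap_j[c_2(u_j,\cdot)>0]$ is a neighborhood of $a$ in $Y_2$.

For large $k$, $v_k$ is a nonnegative combination of the $u_j$. Hence $bv_k>0$ for all $b\in V\cap S^*$. By density and (1), every cluster point $z$ of $(v_k)$ in $X_2$ satisfies $c_2(z,a)>0$. So $z$ is not a cluster point of $(v'_k)$.

By this and the symmetric statement, the closure of the diagonal of $S$ in $X_1\times X_2$ is the graph of a homeomorphism. The same holds for $S^*$. If $c_1(x,y)>0$, then $c_2\ge0$ near the corresponding pair by density, so $c_2>0$ there by (1). By symmetry, signs are preserved. $\square$

In particular, $GL_{n+1}(\mathbb D)$ acts by automorphisms. If $\mathbb D$ is Archimedean, it is a subfield of $\mathbb R$, and the $\mathbb D$-coupling is the bilinear one.

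We turn to existence. Let $\Sigma$ be the boundary of the cross-polytope in $\mathbb R^{n+1}$.

**Lemma 3** *There are centrally symmetric triangulations $T_0,T_1,\dots$ of $\Sigma$, each refining the preceding one and with mesh tending to $0$, and an odd identification of the set of all their vertices with $S$, such that the following hold.*

*(a) The vertices of each simplex $\sigma\in T_k$ are linearly independent in $E$. If $C(\sigma)$ is the set of their combinations with positive coefficients, the sets $C(\sigma)$, $\sigma\in T_k$, partition $E\setminus\{0\}$.*

*(b) If $l\ge k$ and the relative interior of $\tau\in T_l$ lies in that of $\sigma\in T_k$, then $C(\tau)\subset C(\sigma)$.*

*(c) For each form $a$ and all large $k$, $a$ does not take opposite signs at the ends of any edge of $T_k$.*

**Proof.** Let $T_0$ consist of the faces of $\Sigma$, with vertices labelled $\pm e_i$. To *bisect* an edge whose ends are labelled $u,v$, we subdivide at its Euclidean midpoint all the simplices containing it. We label the midpoint $u\lambda+v\mu$, for some $\lambda,\mu>0$ in $\mathbb D$. We treat the opposite edge symmetrically at the same time.

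The relative interior of a simplex $\sigma$ containing the edge is cut into three pieces. The cone $C(\sigma)$ is cut into the three corresponding cones, according to the sign of $\lambda^{-1}\xi-\mu^{-1}\zeta$, where $\xi,\zeta$ are the coefficients of $u,v$. Thus bisections preserve (a) and (b).

Enumerate $S^*=\{a_1,a_2,\dots\}$. To obtain $T_k$ from $T_{k-1}$, first bisect each edge on which $a_k$ changes sign, choosing the new label in $\ker a_k$. No new edge of this kind is created, now or later. Then repeatedly bisect a longest edge, with $\lambda=\mu=1$. If the mesh is at most $d$, the new edges have length at most $d\sqrt3/2$. So the mesh falls below $1/k$ after finitely many steps. This gives (c).

Distinct vertices have distinct rays by (a). It remains to see that every ray $v$ occurs. Choose $n$ forms whose common kernel is the line through $v$, and take $k$ so large that (c) holds for them. If $v\in C(\sigma)$ with $\sigma\in T_k$, these forms vanish at all vertices of $\sigma$. Hence $\sigma$ is a single vertex, labelled $v$. $\square$

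**Theorem 4** *For every $n\ge2$ and every countable ordered division ring $\mathbb D$, there is a $\mathbb D$-coupling on $\Sigma\times\Sigma$. It is exact, and all points of $S$ and $S^*$ are regular. For the origins $o=e_0$, $o^*=-e_0^*$, the spaces $X_0$ and $Y_0$ are homeomorphic to $\mathbb R^n$.*

**Proof.** Apply Lemma 3 to $E$ and to $E^*$, obtaining dense inclusions $S\subset X:=\Sigma$ and $S^*\subset Y:=\Sigma$. The two sides play the same role, so we prove each assertion on one side only.

*Definition of $c$.* Let $\sigma_k(x)$ be the simplex of $T_k$ containing $x$ in its relative interior. For $a\in S^*$ and large $k$, the form $a$ has a constant sign $s(x,a)\in\{-1,0,1\}$ on $C(\sigma_k(x))$, and this sign does not depend on $k$. In particular:

$$\text{given }x\text{ and finitely many forms }a,\text{ some }v\in S\text{ has }\operatorname{sign}(av)=s(x,a)\text{ for all of them.}\tag{4}$$

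The set $[s(\cdot,a)>0]$ is open. Indeed, for large $k$ it is the positivity set of the piecewise linear function with values $\operatorname{sign}(av)$ at the vertices $v$ of $T_k$. Define $s(v,y)$ for $v\in S$, $y\in Y$ in the same way.

Let $P$ be the set of pairs $(x,y)$ having a neighborhood in which $av>0$ for all $(v,a)\in S\times S^*$. Define $N$ likewise with $av<0$. These sets are open and disjoint. Using the Euclidean distance, put
$$c:=d(\cdot,P^c)-d(\cdot,N^c).$$
This function is continuous and odd in each variable. We claim that

$$s(x,a)>0\text{ for all vertices }a\text{ of some simplex containing }y\quad\Longrightarrow\quad c(x,y)>0.\tag{5}$$

Let $U$ be the union of the simplices of $T_k$ containing $x$, and let $v_1,\dots,v_m$ be their vertices. For large $k$ we have $av_i>0$ for all $i$ and all the vertices $a$ in (5). Hence $s(v_i,y)>0$, and $V:=\bigcap_i[s(v_i,\cdot)>0]$ is a neighborhood of $y$. Each $b\in V\cap S^*$ is positive on the $v_i$, hence on $U\cap S$. This proves (5).

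Conversely, $(x,a)\in P$ with $a\in S^*$ clearly implies $s(x,a)>0$. So $c$ has sign $s$ wherever $s$ is defined. In particular $X_0$ and $Y_0$ are open hemispheres.

*Condition (C1).* If $x\ne x'$, then $\sigma_k(x)$ and $\sigma_k(x')$ are disjoint for large $k$. By Lemma 3(a) and Gordan's alternative, some form is positive on the vertices of the first and negative on those of the second. It splits $x$ and $x'$.

*Condition (C2) and regularity.* Let $Z$ be either $Y$ or $v^\perp$ with $v\in S$. It is a subcomplex of all sufficiently fine triangulations of $Y$. Suppose that $x$ vanishes at $y\in Z$, but not on all of $Z$. Choose $b\in Z\cap S^*$ with $c(x,b)<0$.

By (5), there are vertices $a\in Z$ arbitrarily close to $y$ with $c(x,a)\le0$. By (4), $c(x,a+\varepsilon b)<0$ for every $\varepsilon>0$ in $\mathbb D$. The ray $a+\varepsilon b$ belongs to $Z$. For small $\varepsilon$ it lies in any given neighborhood of $a$, since such a neighborhood contains one of the form $\bigcap_i[c(v_i,\cdot)>0]$ with $v_i\in S$. Applying this also to $-x$, we see that $x$ takes both signs on $Z$ near $y$.

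By (4), no $x$ vanishes on all of $Y$, and only $\pm v$ vanish on all of $v^\perp$. This proves (C2) and the regularity of $v$.

*Exactness.* By the transpose of (4), positive combinations of two non-opposite rays $v,v'\in S$ belong to $[v,v']$. This has the following consequence.

(∗) Let $B$ be convex, and let $v_{i,k}\in S$ converge to $x_i\in B$ for $i=1,\dots,m$. Let $w_k$ be a nontrivial nonnegative combination of $v_{1,k},\dots,v_{m,k}$. Then $w_k\neq0$ for large $k$, and every cluster point of the rays $w_k$ lies in $B$.

We argue by induction on $m$, the case $m=1$ being clear. Passing to subsequences, we may assume that all coefficients are positive and that $w_k=u_k+v_{m,k}\lambda_k$, where the rays $u_k$ converge to some $u\in B$. Since $u\ne-x_m$, we have $w_k\ne0$ for large $k$. By (2), the cluster points lie in $[u,x_m]\subset B$. This proves (∗).

Now let $O$ and $B$ be as in (HB), with $B$ convex. Take finitely many $u_j\in O\cap S$ and $x_i\in B$, and sequences $v_{i,k}\to x_i$ in $S$. Apply (∗) to both $O$ and $B$. Since these sets are disjoint, for large $k$ no nontrivial nonnegative combination of the $-u_j$ and the $v_{i,k}$ vanishes. Gordan's alternative gives forms which are negative on the $u_j$ and positive on the $v_{i,k}$. A cluster point $y$ of these forms satisfies
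$$c(u_j,y)\le0\le c(x_i,y).$$
By compactness of $Y$, a single $y$ serves for all of $O\cap S$ and $B$. By density and (1), $c(\cdot,y)<0$ on $O$.

Finally, let $B=\{x,-x\}$. The preceding case gives $y,y'$, both negative on $O$, with $c(x,y)\ge0\ge c(x,y')$. We may assume that both inequalities are strict. Approximate $x,y,y'$ by $v_k\in S$ and $a_k,a'_k\in S^*$. For large $k$, a positive combination of $a_k$ and $a'_k$ vanishes at $v_k$. Any cluster point of these combinations vanishes at $x$. By (2) it lies in $[y,y']$, so it is negative on $O$. $\square$

When $\mathbb D$ is commutative, the triangulations of $Y$ may be taken to be the images of those of $X$ under the change of sign of the coordinate $x_0$. This identifies $Y_0$ with $X_0$ and makes the coupling symmetric.

## 4 The non-Archimedean case

Call a coupling *bilinear near* a zero $(x,y)$ of $c$ if there are homeomorphisms $\varphi,\psi$ of neighborhoods of $x,y$ onto open subsets of a unit sphere such that $c$ has the sign of $\langle\varphi,\psi\rangle$ there.

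**Proposition 5** *Suppose that $\mathbb D$ is not Archimedean.*

*(a) The $\mathbb D$-coupling is not bilinear near any of its zeros.*

*(b) There are $y^+,y^-\in Y_0$ and an upper semicontinuous radiant function $f$ with $f(o)=0$ such that, for $F:=\{y^+,y^-\}^\nabla\subset X_0$,*
$$\inf f(F)=1,\qquad \sup\{-f^\wedge(y):y\in F^\nabla\}=0.$$

**Proof.** Fix $\delta>0$ with $k\delta<1$ for all $k\in\mathbb N$. Write the points of $S\cap X_0$ as $(1,s,t,\dots)$. Affine inequalities in $s,t$ will denote the corresponding half-spaces of $X_0$. Consider the forms and points
$$a_k^\pm:=\pm(t-ks)-1,\qquad v_k^\pm:=(1,\pm1,\pm k,0,\dots,0).$$
Along a common subsequence, they converge to points $y^\pm\in Y$ and $x^\pm\in X$.

The point $x^\pm$ lies in the segment between $(1,\pm1,0,\dots)$ and $(1,\pm1,\pm\delta^{-1},\dots)$. Hence it belongs to $X_0$ and to $[\pm s>\delta]$. Each of the four expressions $a_j^\pm v_k^\pm$ has one sign for $k\ge j+2$ and the other for $j\ge k+2$. Taking the two iterated limits, we find that $x^+$ and $x^-$ both vanish at $y^+$ and at $y^-$.

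(b) Let $O:=[-\delta<s<\delta]$. All the $a_k^\pm$ are negative on the points of $S$ in $O\cap[\pm t<1/2]$. By (1), $y^\pm$ is negative on this polyhedron. The two polyhedra contain $o$ and, by (4), cover $O$. Therefore $y^\pm\in Y_0$ and $F\cap O=\emptyset$, while $x^\pm\in F$.

Let $f$ equal $0$ on $O$ and $1$ elsewhere, and let $y\in F^\nabla$. By (C2), near each of $x^+$ and $x^-$ there is a point of $S$ at which $y$ is positive. Some positive combination of these two points has $s=0$. So $y$ is positive somewhere in $O$, and $-f^\wedge(y)=0$.

(a) Put $y:=y^+$ and $y':=-y^-$. These points are distinct and vanish at $x^+$. Since $a_k^++a_k^-=-2$, no point near $x^+$ satisfies $c(\cdot,y)>0>c(\cdot,y')$. Such a triple $(x^+,y,y')$ cannot occur in a bilinear chart, as one sees by moving from $\varphi(x^+)$ in the direction $\psi(y)-\psi(y')$. It suffices to show that images of this triple under automorphisms accumulate at every zero of $c$.

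For $0<\varepsilon\le1$ in $\mathbb D$, put $\eta:=\varepsilon\delta\varepsilon$ and apply $\operatorname{diag}(1,\varepsilon,\eta,1,\dots,1)$. The rays $v_k^+$ and $\pm a_k^\pm$ become
$$(1,\varepsilon,k\eta,0,\dots)\qquad\text{and}\qquad(\mp\eta,-k\varepsilon\delta,1,0,\dots).$$
For all $k$, their coordinates differ from those of $e_0$ and $e_2^*$ by at most $\varepsilon$. So the triples accumulate at $(e_0,e_2^*)$. By the action of $GL_{n+1}(\mathbb D)$, they accumulate at every $(v,a)\in S\times S^*$ with $av=0$.

These pairs are dense among the zeros of $c$. Indeed, if a product of polyhedra $U\times V$ contains a zero, (C2) gives $v,v'\in U\cap S$ split by some $a\in V\cap S^*$. A positive combination of $v$ and $v'$ then lies in $U\cap\ker a$. $\square$

By Proposition 1, the set $F$ in (b) is not convex. Thus an intersection of closed half-spaces in $X_0$ need not be convex.

## 5 Regular points

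In this section and in the proof of Theorem 11, $c$ is an exact, densely regular conical coupling which satisfies the following condition and its transpose.

(C3) Any three points of $X$ lie on a hyperplane.

These assumptions are symmetric, so each result also holds in transposed form.

**Lemma 6** *Let $x'\ne-x$. If $y$ splits $x$ and $x'$, then $[x,x']$ meets $y^\perp$. Moreover, $[x,x']$ contains a continuum joining $x$ to $x'$.*

**Proof.** For the first assertion, apply the transpose of (HB) to $O=[c(x,\cdot)<0]\cap[c(x',\cdot)<0]$ and $B=\{y,-y\}$.

If the second assertion fails, the compact set $[x,x']$ is the disjoint union of closed sets $A\ni x$ and $A'\ni x'$. By compactness and Zorn's lemma, there is a minimal segment $[a,a']$ with $a\in A$, $a'\in A'$. Let $y$ split $a$ and $a'$, and take $z\in[a,a']\cap y^\perp$. Say $z\in A$. Then $[z,a']\subset[a,a']$, and $a\notin[z,a']$ by (3). This contradicts minimality. $\square$

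**Lemma 7** *Let $p\in X$ be regular and $x\ne\pm p$. Let the meridian $M(x)$ be the set of points $z$ such that no element of $p^\perp$ splits $x$ and $z$.*

*(a) $M(x)$ is a continuum containing $[p,x]$ and $[-p,x]$. Its points other than $\pm p$ have the same signs as $x$ on $p^\perp$, zeros included.*

*(b) If $x$ vanishes at $y\in p^\perp$, it takes both signs on $p^\perp$ in every neighborhood of $y$.*

*(c) If $y,y'\in p^\perp$ and $y'\ne-y$, then $[y,y']\subset p^\perp$.*

**Proof.** (a) The set $M(x)$ is closed, and it contains the two segments by (3). No element of $p^\perp$ splits two points of $M(x)$. Otherwise, by regularity, a nearby element would split one of them from $x$. So $M(z)=M(x)$ for every $z\in M(x)\setminus\{\pm p\}$.

We claim that a continuum $L\subset M(x)$ containing $\pm p$ equals $M(x)$. Suppose $a\in M(x)\setminus L$, and put
$$L^\pm:=\{b\in L:\ \exists y,\ \ c(b,y)>0>c(a,y),\ \ \pm c(p,y)>0\}.$$
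These sets are open in $L$. They cover $L$ by (C1) and the preceding paragraph, and $\pm p\in L^\pm$. They are disjoint, since otherwise Lemma 6 would give an element of $p^\perp$ splitting $a$ and some $b\in L$. This contradiction proves the claim. With Lemma 6, the claim shows that $M(x)$ is a continuum.

Now let $z\in M(x)\setminus\{\pm p\}$ vanish at $y\in p^\perp$. Choose $z_k\to z$ with $c(z_k,y)<0$. The continua $M(z_k)$ lie in $[c(\cdot,y)\le0]$. A subsequence converges in the Hausdorff metric to a continuum which contains $\pm p$ and is contained in $M(z)=M(x)$. By the claim, $c(\cdot,y)\le0$ on $M(x)$. The reverse inequality follows in the same way. So all points of $M(x)\setminus\{\pm p\}$ have the same zeros on $p^\perp$, and hence the same signs.

(b) Suppose that $c(x,\cdot)\ge0$ on $V\cap p^\perp$ for a polyhedron $V\ni y$. By (a), each $b\in M(x)$ vanishes at $y$ and is nonnegative on $V\cap p^\perp$. By (C2), $b$ is negative somewhere in $V\cap[c(p,\cdot)>0]$ or somewhere in $V\cap[c(p,\cdot)<0]$. By Lemma 6, the two cases exclude each other. They define open subsets of $M(x)$, containing $-p$ and $p$ respectively. This contradicts connectedness. The same argument applies to $-x$.

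(c) Choose $x$ positive at $y$ and $y'$. By (a), every $y''\in[y,y']$ is positive on $M(x)\setminus\{\pm p\}$. Both $p$ and $-p$ lie in the closure of this set, so $c(p,y'')=0$. $\square$

**Lemma 8** *Let $p\in X$ and $q\in Y$ be regular, with $c(p,q)\ne0$. For each $x\ne\pm p$, exactly one point of $q^\perp$ has the same signs as $x$ on $p^\perp$. This point depends continuously on $x$.*

**Proof.** The meridian $M(x)$ joins $p$ to $-p$, so it meets $q^\perp$. This gives existence. Two distinct points of $q^\perp$ are split by some $y\ne\pm q$. By the transposed existence statement, they are also split by an element of $p^\perp$. This gives uniqueness. The map takes values in a compact set, and its graph is closed by Lemma 7(a). $\square$

We call this point the *projection of $x$ from $p$*. By the transposed lemma, if $q\in Y$ is regular and $p,r\notin q^\perp$ are regular, projection from $q$ is a homeomorphism $r^\perp\to p^\perp$ which preserves signs on $q^\perp$.

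Call a set $\Lambda\subset Y$ *irreducible* if it has no isolated point, and every $x$ which vanishes on a nonempty relatively open subset of $\Lambda$ vanishes on all of $\Lambda$.

**Lemma 9** *If $p,p'\in X$ are regular and $p'\ne\pm p$, then $\Lambda:=p^\perp\cap p'^\perp$ is irreducible.*

**Proof.** Let $y\in\Lambda$ and $u\notin y^\perp$. By (C3) there is $y'\in\Lambda\cap u^\perp$, and $y'\ne\pm y$. By Lemmas 6 and 7(c), a continuum in $\Lambda$ joins $y$ to $y'$. So $y$ is not isolated.

Suppose that $x\neq\pm p$ vanishes on $V\cap\Lambda\ne\emptyset$, where $V$ is a polyhedron. By Lemma 7(b) for $p'$, there are $y_1,y_2\in V\cap p'^\perp$ with $c(p,y_1)>0>c(p,y_2)$. The meridian from $p$ through $x$ contains a point $b\in y_1^\perp$. This point has the same signs as $x$ on $p^\perp$.

Suppose $b\ne\pm p'$. By Lemma 7(b), we can move $y_2$ and then $y_1$ slightly within $p'^\perp$, so that $b$ has the same nonzero sign at both. Then $[y_1,y_2]\subset V\cap p'^\perp$ meets $p^\perp$ at a point where $b$, hence $x$, does not vanish. This is impossible. So $b=\pm p'$, and $x$ vanishes on $\Lambda$. $\square$

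**Proposition 10** *Let $p,p'\in X$ and $q\in Y$ be regular, with $p'\ne-p$, and suppose that $q$ splits $p$ and $p'$. Then every $z\in[p,p']\cap q^\perp$ is regular.*

**Proof.** Let $R$ be the set of regular points outside $q^\perp$. It is dense in $X$. For $r\in R$ put $\Lambda_r:=r^\perp\cap z^\perp$. We begin with three observations.

*(i) Each $\Lambda_r$ is irreducible.* By Lemma 7(a), $\Lambda_p=p^\perp\cap p'^\perp$, which is irreducible by Lemma 9. Since $z\in q^\perp$, projection from $q$ maps $\Lambda_r$ homeomorphically onto $\Lambda_p$, and it preserves signs on $q^\perp$. This gives the vanishing property for $x\in q^\perp$. Any other $x\neq\pm r$ can be replaced by its projection from $r$ onto $q^\perp$.

*(ii) If $V$ is a polyhedron and $r\in R$ splits two points of $V\cap z^\perp$, then $V$ meets $\Lambda_r$.* By (C2), move the two points slightly so that $z$ is positive at both. Lemma 6 then gives $y^+\in V\cap r^\perp$ with $c(z,y^+)>0$. Similarly we get $y^-\in V\cap r^\perp$ with $c(z,y^-)<0$. The segment $[y^+,y^-]$ lies in $V\cap r^\perp$ and meets $z^\perp$.

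*(iii) The set $z^\perp$ has no isolated point.* Suppose $V\cap z^\perp=\{y\}$ for a polyhedron $V$. Choose a regular $y_0\in V$ with $c(z,y_0)>0$, and, by (C3), a point $u\in y^\perp\cap y_0^\perp$. For every $y'\in V$ with $c(z,y')<0$, Lemma 6 gives $y\in[y_0,y']$. Hence $c(u,y')=0$ by Lemma 7(a). Thus $u$ vanishes on a nonempty open set, contrary to (C2).

Now suppose that $x$ vanishes on $V\cap z^\perp\neq\emptyset$, where $V$ is a polyhedron. We must show that $x=\pm z$.

By (iii), (C1) and (ii), $V$ meets $\Lambda_r$ for some $r\in R$. By (i), $x$ vanishes on $\Lambda_r$, and there are distinct points $y_1,y_2\in V\cap\Lambda_r$. By the uniqueness in Lemma 8, they do not have the same signs on $q^\perp$. By Lemma 7(a), some $u\in q^\perp$ splits them.

Let $W$ be any polyhedron containing $q$. The meridians from $q$ through $y_1$ and $y_2$ contain points $y_1',y_2'\in W\setminus\{\pm q\}$. Since $z,u\in q^\perp$, these points lie in $z^\perp$ and are split by $u$. Choose $r'\in R$ so close to $u$ that it splits both $y_1,y_2$ and $y'_1,y'_2$. By (ii), $\Lambda_{r'}$ meets both $V$ and $W$. By (i), $x$ vanishes on $\Lambda_{r'}$, hence somewhere in $W$. As $W$ is arbitrary, $x\in q^\perp$.

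Every $y\in z^\perp\setminus\{\pm q\}$ projects from $q$ to a point of $\Lambda_r$ with the same signs on $q^\perp$. So $x$ vanishes on all of $z^\perp$. If $x\ne\pm z$, then by (C1) $z$ takes both signs on $[c(x,\cdot)>0]$, and this half-space meets $z^\perp$ by Lemma 6. This contradiction completes the proof. $\square$

## 6 Links with projective geometry

We use two classical theorems, for which we refer to [10]. By the Veblen–Young theorem, a projective space of finite dimension $n\ge3$, whose lines have at least three points, is the projective space of $\mathbb K^{n+1}$ for some division ring $\mathbb K$. By the fundamental theorem of projective geometry, an embedding between two such spaces of the same dimension which preserves dependence and independence is semilinear with respect to an embedding of the division rings.

**Theorem 11** *A conical coupling is exact, densely regular and satisfies (C3) and its transpose if, and only if, it is isomorphic to the $\mathbb D$-coupling for some $n\ge3$ and some countable ordered division ring $\mathbb D$. In particular, $X$ and $Y$ are then $n$-spheres.*

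**Proof.** Sufficiency follows from Theorem 4. Condition (C3) is obtained by approximating three points by points of $S$ and using compactness.

For necessity, let $X_r$ and $Y_r$ be the sets of regular points. Lemma 6, Lemma 7(a) and Proposition 10 give the following elimination property and its transpose.

(E) If $q\in Y_r$ splits $p,p'\in X_r$ and $p'\ne-p$, there is $z\in X_r\cap q^\perp$ such that $c(z,y)$ has the sign of $c(p,y)+c(p',y)$ for every $y\in Y$ which does not split $p$ and $p'$.

*The projective space.* For $A\subset X_r$, let $\langle A\rangle$ be the set of points of $X_r$ lying on every hyperplane $q^\perp\supset A$ with $q\in Y_r$. This is a closure operator. By (C1), density and the transpose of (E), $\langle p\rangle=\{\pm p\}$.

The exchange property holds. Indeed, suppose $b\in\langle A,a\rangle\setminus\langle A\rangle$ and $a\notin\langle A,b\rangle$. Some $q\in Y_r$ vanishes on $A$ but not at $b$, hence not at $a$. Some $q'\in Y_r$ vanishes on $A$ and at $b$, but not at $a$. Eliminating $a$ between $q$ and $\pm q'$ gives an element of $Y_r$ which vanishes on $A$ and at $a$, but not at $b$. This is a contradiction.

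By compactness, finitely many of the open sets $[c(p,\cdot)\ne0]$, $p\in X_r$, cover $Y$. So $X_r$ is spanned by a finite set. We obtain a simple matroid on $X_r/\pm$, of finite rank $n+1$.

By (E), every line $\langle p,p'\rangle$ meets every $q^\perp$ with $q\in Y_r$, and has at least three points. Let $A$ be a flat and $a\notin A$. Choose $q\in Y_r$ vanishing on $A$ but not at $a$. By exchange, $\langle A,a\rangle\cap q^\perp=A$. Hence every line in $\langle A,a\rangle$ meets $A$. It follows that $X_r/\pm$ is a projective space of dimension $n$, whose subspaces are the flats. Its hyperplanes are the sets $X_r\cap q^\perp$ with $q\in Y_r$. Each of them determines $\pm q$, by the transpose of $\langle p\rangle=\{\pm p\}$.

Every point of $\langle p,p'\rangle$ other than $\pm p,\pm p'$ is, up to sign, a point $z$ given by (E) for $p$ and $\pm p'$. Thus $X_r\cap y^\perp$ is a subspace for every $y\in Y$, and it is proper by density. Condition (C3) now gives $n\ge3$.

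So $X_r/\pm$ and $Y_r/\pm$ are the points and the hyperplanes of the projective space of $\mathbb K^{n+1}$, for a division ring $\mathbb K$. Since $X$ is infinite, so is $\mathbb K$. In particular, a vector space over $\mathbb K$ is not a finite union of proper subspaces.

*The signs.* For each nonzero vector $v$ and each nonzero form $a$, choose points $p_v\in X_r$ and $q_a\in Y_r$ lying over them. Let $\sigma(v,a)$ be the sign of $c(p_v,q_a)$. It vanishes exactly when $av=0$.

Let $a,b$ be independent and $av,bv\ne0$. We claim that $\sigma(v,a)\sigma(v,b)$ depends on $v$ only through $t:=(av)(bv)^{-1}$. Replacing $q_b$ by $-q_b$ if necessary, suppose that the product is $-1$ at $v$. The transpose of (E) gives an element of $Y_r$ whose hyperplane contains $v$ and $\ker a\cap\ker b$. This hyperplane is $\ker(a-tb)$. By the sign rule in (E), the product cannot be $+1$ at any of its points. This proves the claim.

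Write $\chi_{a,b}(t)$ for the product. For independent forms $a,b,d$ we have
$$\chi_{a,b}(s)\,\chi_{b,d}(t)=\chi_{a,d}(st)\qquad(s,t\in\mathbb K\setminus\{0\}).$$
After division by their values at $1$, these three functions therefore coincide with a homomorphism $\chi:\mathbb K\setminus\{0\}\to\{\pm1\}$. Any two independent pairs are linked by a chain of independent triples, so $\chi$ does not depend on the pair.

For $av\ne0$, put $\epsilon(v,a):=\sigma(v,a)\chi(av)$. We have shown that $\epsilon(v,a)\epsilon(v,b)$ does not depend on $v$ when $a,b$ are independent. This is also clear when they are proportional. Fix $a_0$ and let $\beta(a):=\epsilon(v,a)\epsilon(v,a_0)$. Using a vector outside the three kernels, we get $\epsilon(v,a)\epsilon(v,b)=\beta(a)\beta(b)$. Hence $\epsilon(v,a)=\gamma(v)\beta(a)$ for some signs $\gamma(v)$. Replacing $p_v$ by $\gamma(v)p_v$ and $q_a$ by $\beta(a)q_a$, and setting $\chi(0):=0$, we obtain

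$$\operatorname{sign}c(p_v,q_a)=\chi(av).\tag{6}$$

*The order.* Fix independent vectors $v,v'$. Some element of $Y_r$ splits $p_v$ and $p_{v'}$, so $\chi$ takes the value $-1$. By (6), $p_{u\lambda}=\chi(\lambda)p_u$. Thus every point of $X_r$ is of the form $p_u$, and likewise for $Y_r$.

Let $\chi(t)=-1$, and choose $a$ with $av=1$, $av'=t$. Property (E) gives a point $p_u$ with $u=v\lambda+v'\mu$ and $\lambda=-t\mu$. Apply its sign rule to forms with values $(1,0)$, $(0,1)$ and $(1,1)$ at $(v,v')$. This yields
$$\chi(\lambda)=\chi(\mu)=\chi(\lambda+\mu)=1.$$
Hence $\chi(-t)=\chi(1-t)=1$. Consequently $\chi(-1)=-1$, and $\chi(s)=1$ implies $\chi(1+s)=1$. So $\chi$ is the sign function of an ordering of $\mathbb K$. By (6), $X_r$ and $Y_r$ are the sets of rays of $\mathbb K^{n+1}$ and of its dual.

Finally, choose countable dense subsets of $X_r$ and $Y_r$. Let $\mathbb D\subset\mathbb K$ be the division subring generated by the coordinates of vectors representing them. It is countable, and $c$ is a $\mathbb D$-coupling. Lemma 2 and Theorem 4 complete the proof. $\square$

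**Corollary 12** *Let $n\ge3$. The couplings of two countable ordered division rings are isomorphic if, and only if, both rings embed as order-dense division subrings in one ordered division ring. For each such $n$ there are continuum many isomorphism classes.*

**Proof.** The ring $\mathbb K$ of the preceding proof is determined by the geometry of the regular points. So is its order, since the sign of a cross-ratio $(av)(bv)^{-1}(bv')(av')^{-1}$ is a product of four signs of $c$.

For the $\mathbb D$-coupling, the inclusions $S\subset X_r$ and $S^*\subset Y_r$ preserve incidence, non-incidence and signs. They therefore embed $\mathbb D$ in $\mathbb K$ as an ordered ring, with $S$ the set of rays having coordinates in $\mathbb D$. For $s<t$ in $\mathbb K$, the polyhedron $[x_0>0,\ sx_0<x_1<tx_0]$ is nonempty, so it meets $S$. Thus $\mathbb D$ is order-dense in $\mathbb K$. This proves necessity.

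Conversely, let $\mathbb D$ and $\mathbb D'$ be order-dense in one ordered division ring, and let $\mathbb D''$ be the division subring they generate. Every nonempty set defined by finitely many strict linear inequalities over $\mathbb D''$ contains vectors over $\mathbb D$ and over $\mathbb D'$. So the $\mathbb D''$-coupling is both a $\mathbb D$-coupling and a $\mathbb D'$-coupling, and Lemma 2 applies.

The group of Archimedean classes is unchanged on passing to an order-dense division subring. For a subgroup $\Gamma\subset\mathbb Q$, the fraction field of the group ring $\mathbb Q[\Gamma]$, ordered by leading coefficients, has group $\Gamma$. There are continuum many non-isomorphic such $\Gamma$, and at most continuum many countable ordered division rings. $\square$

**Example.** Let $\mathbb D$ be generated by two non-commuting elements of Hilbert's ordered skew field [11]. We obtain a radiant duality on $\mathbb R^n$ which satisfies Proposition 1 and whose regular points violate the theorem of Pappus.

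**Corollary 13** *For a coupling as in Theorem 11, the following are equivalent.*

*(a) It is isomorphic to the bilinear coupling.*

*(b) It is bilinear near one of its zeros.*

*(c) All points of $Y$ are regular.*

*(d) For every choice of origins, Proposition 1(a) remains true for all nonempty feasible sets $F=V^\nabla$ with $V\subset Y_0$.*

**Proof.** The bilinear coupling has properties (b), (c) and (d), the last because its sets $V^\nabla$ are convex. If (a) fails, Theorem 11 and Lemma 2 show that the coupling comes from a non-Archimedean ring. Proposition 5 then excludes (b) and (d).

In the proof of that proposition, $y^+$ and $y^-$ are never both positive on $X_0$. By (C2), $y^-$ is therefore nonpositive on $(y^+)^\perp\cap X_0$. It vanishes at $x^+$. Moreover $y^-\ne\pm y^+$, since both are negative at $o$ and $y^+$ is positive somewhere in $X_0$. By Lemma 7(b), $y^+$ is not regular, which excludes (c). $\square$

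We do not know whether dense regularity follows from the other assumptions of Theorem 11. The theorem also leaves aside dualities which do not extend to a conical coupling.
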